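# Tuple-Independent Representations: A Wider Criterion and the Threshold for Arbitrary Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let FO(TI) be the class of countable probabilistic databases (PDBs) that are first-order views of tuple-independent PDBs. Carmeli, Grohe, Lindner and Standke gave a sufficient criterion for membership in this class and proved that the class is closed under first-order conditioning. We prove a strictly more general criterion, which takes advantage of facts that different worlds share.

The new criterion is also necessary on random sparse sample spaces. Suppose that the worlds of size $n$ are drawn uniformly from a finite pool of at least $n^2$ facts, and that their number is at most a fixed power $\alpha<1$ of the number of candidates. Then, almost surely, the criterion characterizes FO(TI) among all distributions on these worlds.

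We also determine when conditioning on arbitrary events preserves representability. A tuple-independent PDB with marginals $p_1\ge p_2\ge\dots>0$ stays in FO(TI) under conditioning on every event of positive probability if and only if $p_i\le i^{-\varepsilon\log i}$ for some $\varepsilon>0$ and all large $i$.

## 1 Introduction

A probabilistic database (PDB) describes uncertain data by a distribution on finite database instances, its worlds. In a tuple-independent PDB (TI-PDB), facts occur independently, so one number per fact determines the distribution. First-order views over TI-PDBs produce every PDB with finitely many worlds [10]. This fails for countably many worlds [4], which raises the question of describing the class FO(TI) of PDBs that they do produce.

Carmeli, Grohe, Lindner and Standke [2] showed that a PDB belongs to FO(TI) if, for some $c\in\mathbb N_+$,
$$\sum_{D\ne\emptyset}|D|\cdot P(D)^{c/|D|}<\infty. \tag{$\dagger$}$$
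They also showed that conditioning on a first-order sentence does not lead out of FO(TI), and that membership forces all moments of the instance size to be finite. They left the gap between their necessary and sufficient conditions open.

Condition $(\dagger)$ charges a fact anew for every world that contains it. Our criterion lets worlds share this charge. Give each fact $f$ a length $\ell(f)\ge1$ and each world $D$ a length $h(D)\ge1$, both subject to Kraft's inequality, and put
$$\operatorname{cost}(D)=\sum_{f\in D}\ell(f)\log\Big(2+\frac{h(D)}{\ell(f)}\Big).$$
Our main theorem (Theorem 4.1) says that a PDB is in FO(TI) whenever, for some such $\ell,h$ and some $c\in\mathbb N_+$,
$$\sum_{|D|>c}P(D)\cdot2^{\operatorname{cost}(D)/c}<\infty. \tag{$*$}$$
Every PDB that satisfies $(\dagger)$ satisfies $(*)$. So does every PDB for which $|D|^{\varepsilon\ell(D)}$ has finite expectation for some $\varepsilon>0$, where $\ell(D)$ is the total length of the facts of $D$.

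On almost every sample space of a sparse random model, $(*)$ is necessary as well, for all distributions at once (Theorem 5.1). For example, take $\lfloor n^{n/2}\rfloor$ random worlds of each size $n$ from a pool of $n^2$ facts, and give each of them probability $q_n$. Condition $(\dagger)$ requires $\log(1/q_n)=\Omega(n^2\log n)$. We show that the exact requirement for representability is $\log(1/q_n)=\Omega(n\log^2n)$.

These matching bounds identify the TI-PDBs for which the first-order condition in the theorem of [2] can be replaced by an arbitrary event. Among TI-PDBs with infinitely many facts, they are those whose sorted marginals satisfy $p_i\le i^{-\Omega(\log i)}$ (Theorem 6.1). Condition $(\dagger)$ covers only exponentially decaying marginals.

We do not characterize FO(TI) among all PDBs. Proposition 5.4 shows that such a characterization would need more information than the probabilities, sizes, active domains and overlaps of the worlds.

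**Related Work.** The closest work is [2], which builds on Grohe and Lindner [4]. We know of no later improvement of its criteria. We use its conditioning theorem and its idea of storing a world in linked segments, and Claim 3.3 refines its covering argument. Our segments come from Huffman trees [5], are shared as in factorised databases [7], and are cut by the shifting technique of Baker [1]. The lower bound uses representative families [6], with the size bound of Frankl [3], and counting in the manner of Shannon [9]. Summing a bottleneck over many scales is familiar from data structure lower bounds [8].

**Paper Outline.** Section 2 fixes notation. Section 3 proves necessary conditions that apply to all PDBs, and Section 4 proves the sufficient criterion. Section 5 gives the characterization on random sample spaces. Section 6 treats conditioning, and Section 7 lists open questions.

## 2 Preliminaries

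Logarithms have base 2, and we set $0\log0=0$ and $0^0=1$. Constants in $O$-notation may depend on a PDB and its representation, but not on the world.

### 2.1 Probabilistic Databases and Views

We fix a countably infinite universe $\mathbb U$ and a countable supply of relation symbols of each arity. Schemas are finite. An *instance* $D$ is a finite set of facts, $\operatorname{adom}(D)$ is the set of elements occurring in it, and $d(D)=|\operatorname{adom}(D)|$. We write $a\in f$ if the element $a$ occurs in the fact $f$.

A *PDB* $\mathcal D$ is a probability distribution $P$ on the instances of a schema. Its *worlds* are the instances of positive probability, and its *facts* are those that occur in a world. For a world $D$, let
$$L(D)=1+\log(1/P(D)).$$
A PDB is *tuple-independent* if the events $f\in D$ are independent. Marginals $p_f\in[0,1]$ define a TI-PDB exactly when $\sum_fp_f<\infty$ [4, Theorem 4.8].

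A *view* $V$ maps the instances of one schema to instances of another, and $V(\mathcal D)$ is the image distribution. For a class $\mathbf V$ of views, $\mathbf V(\mathrm{TI})$ consists of the images of TI-PDBs under views in $\mathbf V$. First-order views may use constants and have the active domain semantics. They are closed under composition.

**Theorem 2.1** ([2, Theorem 4.1]). *If a TI-PDB is conditioned on a first-order sentence of positive probability, then every first-order view of the result is in* FO(TI).

A view is *generic* if there is a finite set $C\subseteq\mathbb U$ of *constants* such that $V(\pi I)=\pi V(I)$ for every permutation $\pi$ of $\mathbb U$ that fixes $C$ pointwise. This implies $\operatorname{adom}(V(I))\subseteq\operatorname{adom}(I)\cup C$. First-order, Datalog and second-order views form countable classes of generic views.

We call a TI-PDB *proper* if all its marginals are less than 1. Every finite set of its facts is then a world. An arbitrary TI-PDB has a finite set $G_1$ of certain facts. Deleting them and replacing a generic view $V$ by the generic view $I\mapsto V(I\cup G_1)$ makes a representation proper.

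### 2.2 Codes and Set Pairs

A *code* on a countable set $X$ is a function $\ell\colon X\to[1,\infty)$ with $\sum_x2^{-\ell(x)}\le1$. For finite $S\subseteq X$, let $\ell(S)=\sum_{x\in S}\ell(x)$. For nonempty $S$, the inequality of arithmetic and geometric means gives
$$|S|\cdot2^{-\ell(S)/|S|}\le\sum_{x\in S}2^{-\ell(x)},\qquad\text{and hence}\qquad|S|\log|S|\le\ell(S). \tag{1}$$
Moreover,
$$\sum_{S\subseteq X\text{ finite}}2^{-\ell(S)}=\prod_x\big(1+2^{-\ell(x)}\big)\le e. \tag{2}$$

For $x,y>0$, let $\gamma(x,y)=x\log(2+y/x)$. This function increases in both arguments and satisfies $\gamma(x,y)\ge x$ and $\gamma(tx,ty)=t\gamma(x,y)$. Given a code $\ell$ on the facts and a code $h$ on the worlds of a PDB, we have $\operatorname{cost}(D)=\sum_{f\in D}\gamma(\ell(f),h(D))$. The PDB *satisfies* $(*)$ if that series converges for some $\ell$, $h$ and $c$.

We need the skew form of Bollobás's theorem on set pairs.

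**Theorem 2.2** ([3]). *Let $A_1,\dots,A_m$ be sets of size at most $r$, and let $B_1,\dots,B_m$ be sets of size at most $s$. If $A_j\cap B_j=\emptyset$ for all $j$ and $A_i\cap B_j\ne\emptyset$ for all $i<j$, then $m\le\binom{r+s}{r}$.*

## 3 Limitations of Generic Views

### 3.1 Short Witnesses

The probability of a world may be spread over infinitely many preimages, each far less likely than the world itself. We show that one preimage nevertheless has a short description.

**Theorem 3.1.** *Let $\mathcal D=V(\mathcal I)$, where $V$ is generic and $\mathcal I$ is a proper TI-PDB with fact set $G$.*

1. *For some $\varepsilon>0$, the expectation of $d(D)^{\varepsilon d(D)}$ is finite.*
2. *There is a code $\ell$ on $\mathbb U$ with $\ell(\operatorname{adom}(D))=O(L(D))$ for all worlds $D$.*
3. *There is a code $k$ on $G$ such that every world $D$ has a preimage $I\subseteq G$ with $k(I)=O(L(D))$.*

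Parts 1 and 2 are necessary conditions for membership in FO(TI). Part 1 implies the finite moments property of [2], because $|D|$ is polynomially bounded in $d(D)$.

The idea for part 3 is that a rare element is unlikely to occur in two facts. An auxiliary element that occurs in just one fact can be exchanged without changing the output.

*Proof.* Let $C$ be the constants of $V$, let $r\ge1$ bound the arities of $\mathcal I$, and let $\lambda=\sum_fp_f$. Choose positive summable numbers $u(a)\ge\sum_{f\ni a}p_f$ for $a\in\mathbb U$. This is possible because the right-hand sides sum to at most $r\lambda$. With $\Lambda=2\sum_au(a)$, the function $\ell(a)=\log(\Lambda/u(a))$ is a code.

Since $\Pr(|I|=m)\le\lambda^m/m!$, the expectation of $|I|^{|I|/2}$ is finite. As $d(V(I))\le r|I|+|C|$, part 1 follows.

Let $\deg_I(a)$ be the number of facts of $I$ that contain $a$, and put
$$\operatorname{sh}(I)=\sum_{a\,:\,\deg_I(a)\ge2}\deg_I(a)\,\ell(a).$$

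**Claim 3.2.** *Every world $D$ has a preimage $I\subseteq G$ with $|I|+|I|\log|I|+\operatorname{sh}(I)=O(L(D))$.*

*Proof.* A *link* is a pair $(a,\{f,g\})$, where $f\ne g$ are facts of $G$ containing $a$. Its length is $\ell(a)$. A *matching* is a finite set of links no two of which share a fact.

Given $I$, choose for each $a$ exactly $\lfloor\deg_I(a)/2\rfloor$ disjoint pairs of facts of $I$ that contain $a$. The resulting links have total length at least $\operatorname{sh}(I)/3$. Each shares a fact with at most $2r-2$ others, so greedy colouring divides them into at most $2r$ matchings. Thus $I$ contains the facts of a matching of length at least $\operatorname{sh}(I)/(6r)$. Summing over all matchings and using independence, we get
$$\mathrm E\big(2^{\operatorname{sh}(I)/(6r)}\big)\le\prod_{(a,\{f,g\})}\big(1+p_fp_g2^{\ell(a)}\big)\le\exp\Big(\sum_au(a)^2\frac{\Lambda}{u(a)}\Big)<\infty.$$

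Let $K$ be the expectation of $|I|^{|I|/2}+2^{\operatorname{sh}(I)/(6r)}$. The preimages of $D$ have total probability $P(D)$, so on one of them this variable is at most $K/P(D)$. Taking logarithms proves the claim. ∎

**Claim 3.3.** *Part 2 holds for $\ell$.*

*Proof.* Let $A=\operatorname{adom}(D)\setminus C$. The facts of any preimage of $D$ cover $A$. Repeatedly choose a longest uncovered element of $A$ and a fact of the preimage that contains it. The chosen facts are distinct, and the chosen elements form a set $B\subseteq A$ with $\ell(B)\ge\ell(A)/r$. A union bound over these sets gives
$$P(D)\le\sum_B\prod_{a\in B}u(a)=\sum_B\Lambda^{|B|}2^{-\ell(B)}\le(1+\Lambda)^{|A|}\,2^{-\ell(A)/r}.$$
Claim 3.2 gives $|A|=O(L(D))$, so $\ell(A)=O(L(D))$. The constants add at most $\ell(C)$. ∎

A *pattern* $\theta$ is a fact whose entries are elements of $\mathbb U$ or placeholders $*_1,\dots,*_r$. Let $\ell(\theta)$ be the length of its set of elements of $\mathbb U$. A fact $g\in G$ *realizes* $\theta$ if it results from an injective substitution of elements for the placeholders. We denote the set of substituted elements by $\operatorname{new}_\theta(g)$.

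**Claim 3.4.** *For every $\theta$ and $s\in\mathbb N$, there is a set $G(\theta,s)$ of at most $(s+1)^r$ realizations of $\theta$ with the following property. If $|B|\le s$ and $\operatorname{new}_\theta(g)\cap B=\emptyset$ for some realization $g$, then this also holds for some $g\in G(\theta,s)$.*

*Proof.* Start with the empty set. While the property fails, let $B_j$ and $g_j$ witness the failure, and add $g_j$. The pairs $(\operatorname{new}_\theta(g_j),B_j)$ satisfy the hypothesis of Theorem 2.2. So the process stops within $\binom{r+s}{r}\le(s+1)^r$ steps. ∎

For $g\in G$, define
$$w(g)=p_g+\sum_{(\theta,s)\,:\,g\in G(\theta,s)}2^{-\ell(\theta)}(s+1)^{-r-2}.$$
Only boundedly many patterns have the same set of elements. By (2) and Claim 3.4, $W=\sum_gw(g)$ is therefore finite. Let $k(g)=\log(2W/w(g))$. This is a code, and
$$k(g)\le\ell(\theta)+(r+2)\log(s+1)+O(1)\qquad\text{for }g\in G(\theta,s). \tag{3}$$

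Take $D$ and $I$ as in Claim 3.2, and put $s=r|I|+|C|$. Call an element *pinned* if it lies in $C\cup\operatorname{adom}(D)$ or in at least two facts of $I$. For $f\in I$, form the pattern $\theta_f$ by replacing its distinct unpinned elements by distinct placeholders. By Claims 3.2 and 3.3,
$$\sum_{f\in I}\ell(\theta_f)\le\operatorname{sh}(I)+\ell(C\cup\operatorname{adom}(D))=O(L(D)). \tag{4}$$

We now replace the original facts one at a time. If $I'$ is the current instance and $f$ is next, apply Claim 3.4 to
$$B=(\operatorname{adom}(I')\cup C)\setminus\operatorname{new}_{\theta_f}(f).$$
It yields $g\in G(\theta_f,s)$ whose substituted elements avoid $B$. Hence some permutation fixes $B$ pointwise and sends $f$ to $g$. This permutation fixes all pinned elements and all other facts of $I'$. By genericity, replacing $f$ by $g$ leaves the output equal to $D$.

By (3), (4) and Claim 3.2, the final instance has $k$-length $O(L(D))$. This proves part 3. ∎

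### 3.2 Domain-Disjoint Databases

A PDB is *domain-disjoint* if distinct worlds have disjoint active domains. For these PDBs, part 2 sharpens the necessary condition in [2, Section 3.2].

**Corollary 3.5.** *If $\mathcal D\in\mathrm{FO(TI)}$ is domain-disjoint, then $\sum_{d(D)>0}d(D)P(D)^{c/d(D)}<\infty$ for some $c$. Consequently, a domain-disjoint PDB with $|D|=O(d(D))$ is in* FO(TI) *if and only if it satisfies $(\dagger)$.*

*Proof.* All worlds but at most one have $P(D)\le1/2$. For these, Theorem 3.1 gives $\ell(\operatorname{adom}(D))\le c\log(1/P(D))$ with a fixed integer $c$. By (1),
$$d(D)P(D)^{c/d(D)}\le\sum_{a\in\operatorname{adom}(D)}2^{-\ell(a)},$$
and the right-hand sides sum to at most 1. If $|D|\le Kd(D)$ with $K\in\mathbb N_+$, then $(\dagger)$ follows with the constant $cK$. The converse is the criterion of [2]. ∎

Any list of sizes and probabilities of worlds can be realized by a domain-disjoint PDB over one unary relation. Thus no sufficient criterion that uses only sizes and probabilities can improve on $(\dagger)$.

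## 4 Power of Shared Segments

### 4.1 A Condition on Code Lengths and Probabilities

**Theorem 4.1.** *Every PDB that satisfies $(*)$ is in* FO(TI). *So is every PDB obtained from it by conditioning on an event of positive probability.*

We arrange each world in a binary tree whose subtrees can be reused by other worlds. We then cut the tree into segments of bounded height and store each segment in one fact. A segment is determined by its top node, so only the top nodes have to be paid for. The segment at the root belongs to a single world, and its weight corrects the probability of that world.

*Proof.* Conditioning deletes some terms of $(*)$ and multiplies the others by a constant. It therefore suffices to prove the first assertion. Fix $\ell$, $h$ and $c$ as in $(*)$.

Order the nonempty finite sets of facts by $\ell$, breaking ties by a fixed enumeration. Given such a set $S$, start with its partition into singletons and repeatedly merge the two least parts. The $2|S|-1$ sets that arise are the nodes of a binary tree $T(S)$ with root $S$. These trees have two properties.

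- The subtree at a node $S'$ is $T(S')$. Indeed, each merge inside $S'$ joins the two least parts inside $S'$.
- The grandparent of a node $S'$ has length at least $2\ell(S')$. Indeed, it contains $S'$ and a part that was passed over when $S'$ was merged.

**Claim 4.2.** *There is a code $k$ on the nonempty finite sets of facts such that $\sum_{S\in T(D)}k(S)\le18\operatorname{cost}(D)$ for every nonempty world $D$.*

*Proof.* Let
$$u(S)=2^{-\ell(S)}+\sum_{D\,:\,S\in T(D)}\frac{2^{-h(D)}}{2|D|},$$
where $D$ ranges over nonempty worlds. By (2), $\sum_Su(S)\le(e-1)+1$. Hence $k(S)=3+\log(1/u(S))$ is a code. For $S\in T(D)$ and $n=|D|$,
$$k(S)\le4+\log n+\min\{\ell(S),h(D)\}.$$
By (1), the first two terms contribute at most $8n+2n\log n\le10\ell(D)\le10\operatorname{cost}(D)$ in total.

For the last term, put $z_f=h(D)/\ell(f)$. Lengths at least double every two steps towards the root, so
$$\sum_{S\in T(D)}\min\{\ell(S),h(D)\}=\sum_{f\in D}\ell(f)\sum_{\substack{S\in T(D)\\f\in S}}\min\Big\{1,\frac{h(D)}{\ell(S)}\Big\}\le2\sum_{f\in D}\ell(f)\sum_{j\ge0}\min\{1,z_f2^{-j}\}.$$
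Splitting the inner sum at $j=\lceil\log(2+z_f)\rceil$ bounds it by $\log(2+z_f)+3\le4\log(2+z_f)$. So the last term contributes at most $8\operatorname{cost}(D)$. ∎

Let $b=18c$. For a world with $|D|>c$, averaging gives $j(D)\in\{1,\dots,b\}$ such that the set $\operatorname{cut}(D)$ of nodes of $T(D)$ at depths $j(D),j(D)+b,j(D)+2b,\dots$ satisfies
$$k(\operatorname{cut}(D))\le\operatorname{cost}(D)/c. \tag{5}$$
For $|D|\le c$, put $j(D)=b$. No node has depth $b$ in this case, so $\operatorname{cut}(D)=\emptyset$.

Assign distinct identifiers in $\mathbb U$ to all finite sets of facts. The *$j$-segment* of $S$ lists the facts at the leaves of $T(S)$ of depth less than $j$, and the identifiers of the nodes of depth exactly $j$. We call these identifiers *pointers*. The segments of $\emptyset$ are empty. We use two kinds of records.

- For each nonempty finite set $S$ of facts, the *inner record* $\iota_S$ holds the identifier and the $b$-segment of $S$. Its weight is $2^{-k(S)}$.
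- For each world $D$, the *root record* $\rho_D$ holds the identifier and the $j(D)$-segment of $D$. Its weight is $P(D)\,2^{k(\operatorname{cut}(D))}$.

A segment has at most $2^b$ entries. The format of a record consists of its kind, its number of pointers and the relation symbols of its stored facts, so there are finitely many formats. With one relation symbol per format, each record is a single fact over a finite schema.

The inner records have total weight at most 1. The root records have finite total weight by (5) and $(*)$. Giving a record of weight $w$ the marginal $w/(1+w)$ thus defines a TI-PDB. In it, the probability of a finite set of records is $Z$ times the product of their weights, where $Z=\prod(1+w)^{-1}>0$ is a product over all records.

Let $\varphi$ be the first-order sentence saying that exactly one root record is present, and that the identifiers of the inner records present are exactly the pointers in the records present.

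**Claim 4.3.** *The finite sets of records that satisfy $\varphi$ are exactly the sets $I_D=\{\rho_D\}\cup\{\iota_S:S\in\operatorname{cut}(D)\}$.*

*Proof.* Each $I_D$ satisfies $\varphi$, because the subtree of $T(D)$ at $S$ is $T(S)$. Conversely, let $I$ satisfy $\varphi$ and contain $\rho_D$. Following pointers shows that $I_D\subseteq I$. If $I\ne I_D$, choose $\iota_S\in I\setminus I_D$ with $|S|$ maximal. A record of $I$ points to $S$, and it is either $\rho_D$ or the inner record of a larger set. In both cases it belongs to $I_D$. Thus $S\in\operatorname{cut}(D)$, a contradiction. ∎

The instance $I_D$ has probability $Z\cdot P(D)$, and hence probability $P(D)$ after conditioning on $\varphi$. A union of projections extracts the stored facts and maps $I_D$ to $D$. Theorem 2.1 completes the proof. ∎

### 4.2 Verifying the Condition

**Lemma 4.4.** *Suppose that $\operatorname{cost}(D)=O(L(D))$, and that $\sum_{|D|>c_0}P(D)^{1/2}<\infty$ for some $c_0$. Then $(*)$ holds.*

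*Proof.* Choose $c\ge c_0$ with $\operatorname{cost}(D)\le cL(D)/2$ for all $D$. Each term of $(*)$ is then at most $(2P(D))^{1/2}$. ∎

**Proposition 4.5.** *Condition $(\dagger)$ implies $(*)$.*

*Proof.* Let $\Sigma$ be the sum in $(\dagger)$, and let $a=1+\log(1+\Sigma)$. Put $h(\emptyset)=1$ and
$$h(D)=a+\frac c{|D|}\log\frac1{P(D)}\quad(D\ne\emptyset),\qquad\ell(f)=\min_{D\ni f}h(D).$$
Then $\sum_D|D|2^{-h(D)}\le1/2$, so the minima exist and both functions are codes. We have
$$\operatorname{cost}(D)\le|D|\,\gamma(h(D),h(D))\le2a|D|+2c\log(1/P(D)).$$
All but finitely many terms of $(\dagger)$ are at most $1/2$, which gives $|D|=O(L(D))$. Also $\sum_{|D|>2c}P(D)^{1/2}\le\Sigma$. Now apply Lemma 4.4. ∎

**Corollary 4.6.** *If $\mathrm E\big(|D|^{\varepsilon\ell(D)}\big)<\infty$ for some code $\ell$ on the facts and some $\varepsilon>0$, then $(*)$ holds.*

*Proof.* By (2), $h(D)=\ell(D)+2$ is a code. For $n=|D|\ge2$, concavity of the logarithm gives
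$$\operatorname{cost}(D)\le\ell(D)\log\Big(2+\frac{n\,h(D)}{\ell(D)}\Big)\le\ell(D)\log(2+2n)\le3\ell(D)\log n.$$
Take any integer $c\ge3/\varepsilon$. ∎

## 5 Seeking a Characterization

### 5.1 Random Sample Spaces

Fix a schema, a number $\alpha\in(0,1)$ and a set $J$ of integers $n\ge2$. For each $n\in J$, fix a finite set $F_n$ of $N_n\ge n^2$ facts and an integer $1\le M_n\le\binom{N_n}{n}^\alpha$. The pools $F_n$ may overlap. Independently for each $n$, let $\mathcal W_n$ be a uniformly random family of $M_n$ distinct $n$-subsets of $F_n$. Put
$$\mathbb W=\{\emptyset\}\cup\bigcup_{n\in J}\mathcal W_n,\qquad\kappa(n,i)=n\,\gamma\big(\log\min\{N_n,ni\},\ \log(ni)\big).$$

**Theorem 5.1.** *Let $\mathbf V$ be a countable class of generic views that contains the first-order views. With probability one, $\mathbb W$ has the following property. Let $\mathcal D$ be any PDB whose worlds lie in $\mathbb W$, and list its worlds of size $n\in J$ as $D_{n,1},D_{n,2},\dots$ in order of nonincreasing probability. Then the following are equivalent.*

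1. $\mathcal D\in\mathrm{FO(TI)}$.
2. $\mathcal D\in\mathbf V(\mathrm{TI})$.
3. *There is $\varepsilon>0$ with $L(D_{n,i})\ge\varepsilon\,\kappa(n,i)$ for all worlds $D_{n,i}$.*
4. *$\mathcal D$ satisfies $(*)$.*

The main step is from 2 to 3. Let $V$ be a generic view into the fixed schema. Call $\mathcal W_n$ *$(i,\delta)$-compressible by $V$* if there are a set $G$ of input facts and a code $k$ on $G$ such that:

- (a) whenever $I\subseteq G$ is finite and $V(I)$ is an $n$-subset of $F_n$, we have $V(I)\in\mathcal W_n$;
- (b) at least $i$ members $D$ of $\mathcal W_n$ have a preimage $I_D\subseteq G$ with $k(I_D)\le\delta\,\kappa(n,i)$.

**Lemma 5.2.** *For every such $V$ there are $\delta>0$ and $n_0$ such that, for all $n\in J$ with $n\ge n_0$ and all $i\ge1$, the family $\mathcal W_n$ is $(i,\delta)$-compressible by $V$ with probability at most $2^{-ni}$.*

We look for a length $t$ such that typical preimages contain few facts longer than $t$. The shorter facts are so few that we can write all of them down once. The long facts of the preimages then determine a large subfamily of $\mathcal W_n$, using fewer bits than a random family permits.

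*Proof.* Let $C$ be the constants of $V$, and let $r\ge1$ bound its input arities. Write $\nu=\log N_n$, $y=\log(ni)$ and $x=\min\{\nu,y\}$. Suppose that $\mathcal W_n$ is $(i,\delta)$-compressible, where $\delta\le1/16$ will be chosen below. Fix $i$ members $D$ and their preimages $I_D$ as in (b).

*Choosing a scale.* Let $q=\lfloor\log(y/x)\rfloor+1$ and $t_j=2^{j-1}x$ for $0\le j<q$. Then $x/2\le t_j\le y/2$. Since $2+y/x\le4^q$, we have $\kappa(n,i)\le2qnx$. Let $G_t=\{f\in G:k(f)\le t\}$. For each fact $f$, the numbers $t_j<k(f)$ sum to at most $2k(f)$. Hence
$$\sum_{j<q}t_j\sum_D|I_D\setminus G_{t_j}|\le2\sum_Dk(I_D)\le4\delta qinx.$$
By averaging and Markov's inequality, there is $t\in\{t_0,\dots,t_{q-1}\}$ such that at least $\lceil i/2\rceil$ of the members satisfy
$$|I_D\setminus G_t|\le b:=\lfloor8\delta nx/t\rfloor\le16\delta n\le n.$$
Select $\lceil i/2\rceil$ such members. Kraft's inequality gives $|G_t|\le2^t\le\sqrt{ni}$.

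*Describing a subfamily.* Let $A=C\cup\operatorname{adom}(F_n)$. For each possible $t$, fix in advance disjoint sets $X,Y\subseteq\mathbb U\setminus A$ with $|X|=r\lfloor2^t\rfloor$ and $|Y|=rn$. A *description* consists of $t$ and sets $H,B_1,\dots,B_{\lceil i/2\rceil}$ of input facts over $A\cup X\cup Y$, with $|H|\le2^t$ and all $|B_s|\le b$. Its *family* consists of those instances
$$V(H'\cup B_s),\qquad H'\subseteq H,\quad1\le s\le\lceil i/2\rceil,$$
that are $n$-subsets of $F_n$. This family depends only on the description, not on $\mathcal W_n$.

We show that the family of some description has at least $i/2$ members and is contained in $\mathcal W_n$. A permutation that fixes $A$ pointwise commutes with $V$ and fixes every subset of $F_n$. Applying one to $G$, its code and the preimages therefore preserves (a) and (b). So we may assume that $G_t$ uses only elements of $A\cup X$. Put $H=G_t$.

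For the $s$-th selected member $D$, choose a permutation $\pi_s$ that fixes $A\cup X$ pointwise and moves the other elements of $I_D\setminus H$ into $Y$. Put $B_s=\pi_s(I_D\setminus H)$. Then
$$V\big((I_D\cap H)\cup B_s\big)=V(\pi_sI_D)=D,$$
so the family contains all selected members. Conversely, suppose that $D'=V(H'\cup B_s)$ is an $n$-subset of $F_n$. Applying $\pi_s^{-1}$ gives $D'=V(H'\cup(I_D\setminus H))$, so $D'\in\mathcal W_n$ by (a).

*Counting.* We have $|A\cup X\cup Y|=O(N_n+2^t)$. So there are at most $2^{a(t+\nu)}-1$ input facts over this set, where $a\ge1$ depends only on $V$. For a given $t$, the logarithm of the number of descriptions is thus at most
$$a(t+\nu)\big(\sqrt{ni}+ib\big).$$
Here $(t+\nu)b\le8\delta nx+16\delta n\nu\le24\delta n\nu$. Both $(t+\nu)\sqrt{ni}$ and $\log q$ are $o(ni\nu)$ as $n\to\infty$, uniformly in $i$. In total there are at most $2^{(24a\delta+o(1))ni\nu}$ descriptions.

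Let $Q=\binom{N_n}{n}\ge(N_n/n)^n\ge2^{n\nu/2}$. A fixed family with at least $i/2$ members is contained in $\mathcal W_n$ with probability at most
$$(M_n/Q)^{i/2}\le2^{-(1-\alpha)ni\nu/4}.$$
Take $\delta=(1-\alpha)/(200a)$. A union bound gives probability at most $2^{-((1-\alpha)/8-o(1))ni\nu}$. Since $\nu\ge2\log n$, this is at most $2^{-ni}$ for large $n$. ∎

*Proof of Theorem 5.1.* There are countably many views $I\mapsto V(I\cup G_1)$ with $V\in\mathbf V$ and $G_1$ finite. Apply Lemma 5.2 and the Borel–Cantelli lemma to each of them that maps into the fixed schema. Almost surely, for each such view and its $\delta$, the family $\mathcal W_n$ is $(i,\delta)$-compressible for only finitely many pairs $(n,i)$. Here we also use that compressibility requires $i\le M_n$. Fix such a sample space $\mathbb W$.

The implication $1\Rightarrow2$ is trivial, and $4\Rightarrow1$ is Theorem 4.1.

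For $2\Rightarrow3$, take a proper representation with fact set $G$ and one of the views above. Property (a) holds, since every finite subset of $G$ is a world of the TI-PDB. Theorem 3.1 gives a code $k$ and a constant $K$ such that each of $D_{n,1},\dots,D_{n,i}$ has a preimage of length at most $KL(D_{n,i})$. Hence $KL(D_{n,i})>\delta\,\kappa(n,i)$ for all but finitely many worlds. As $L\ge1$, a small enough $\varepsilon$ also covers the exceptions.

For $3\Rightarrow4$, put $h(\emptyset)=1$ and
$$h(D_{n,i})=3\log(ni),\qquad\ell(f)=\min_{(n,i)\,:\,f\in D_{n,i}}3\log\min\{N_n,ni\}.$$
These are codes, because $\sum_{n\ge2,\,i\ge1}(ni)^{-3}<1/2$ and
$$\sum_f2^{-\ell(f)}\le\sum_{n\in J}N_n^{-2}+\sum_{n\ge2,\,i\ge1}n(ni)^{-3}<0.1+0.8.$$
Monotonicity and homogeneity of $\gamma$ give $\operatorname{cost}(D_{n,i})\le3\kappa(n,i)=O(L(D_{n,i}))$.

With $x,y$ as in the proof of Lemma 5.2, we have $y\le nx$, since $ni\le n\binom{N_n}{n}\le N_n^n$. Therefore
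$$\kappa(n,i)=\gamma(nx,ny)\ge\gamma(y,ny)=\log(ni)\log(2+n).$$
By 3, $P(D_{n,i})\le2(ni)^{-4}$ for all large $n$ and all $i$. Lemma 4.4 now yields $(*)$. ∎

We will repeatedly use the parameters
$$\alpha=\tfrac12,\quad N_n=n^2,\quad M_n=\lfloor n^{n/2}\rfloor,\qquad\text{for which}\qquad\kappa(n,M_n)=(2+o(1))\,n\log^2n. \tag{6}$$

**Example 5.3.** Let $F_n=\{f_1,\dots,f_{n^2}\}$ for all $n\ge2$, and fix $\mathbb W$ as in Theorem 5.1 with the parameters (6). For a function $g\ge1$, let $\mathcal D_g$ give each member of $\mathcal W_n$ probability proportional to $2^{-g(n)n\log n}$. Then $\mathcal D_g$ satisfies $(*)$, or equivalently lies in FO(TI), if and only if $g(n)=\Omega(\log n)$. Condition $(\dagger)$ requires $g(n)=\Omega(n)$. Thus $(*)$ is strictly more general than $(\dagger)$.

The code $\ell(f_j)=2\log(j+1)$ has $\ell(D)\le5n\log n$ on $\mathcal W_n$. Hence $\mathrm E\big(2^{g(|D|)\ell(D)/20}\big)$ is finite in $\mathcal D_g$ for every $g\ge1$. So the exponent $\varepsilon\ell(D)\log|D|$ in Corollary 4.6 cannot be replaced by $\varepsilon\ell(D)g(|D|)$ for any $g(n)=o(\log n)$.

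### 5.2 Structured Sample Spaces

Some restriction on the sample space is needed in Theorem 5.1, because a view can exploit structure inside a world.

**Proposition 5.4.** *There are domain-disjoint PDBs $\mathcal D\in\mathrm{FO(TI)}$ and $\mathcal D'\notin\mathrm{FO(TI)}$ over one binary relation, with worlds $D_1,D_2,\dots$ and $D'_1,D'_2,\dots$, such that $D_n$ and $D'_n$ have the same probability, size and active domain for all $n$.*

*Proof.* Choose pairwise disjoint sets $X_1,Y_1,X_2,Y_2,\dots$ with $|X_n|=|Y_n|=n$. Let $D_n$ be the relation $X_n\times Y_n$, with probability proportional to $2^{-n^{3/2}}$. The PDB that stores $X_n$ and $Y_n$ in two unary relations satisfies $(\dagger)$, and $\mathcal D$ is a first-order view of it.

Choose $D'_n$ uniformly among the relations with $n^2$ tuples and active domain $X_n\cup Y_n$. Counting those that contain a fixed perfect matching shows that there are at least $\binom{4n^2-n}{n^2-n}\ge4^{n^2-n}$ choices.

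If $\mathcal D'$ has a proper representation with view $V$, then by Theorem 3.1, $D'_n$ has a preimage with at most $n^{7/4}$ facts for all large $n$. Up to permutations that fix $X_n\cup Y_n$ and the constants pointwise, there are only $2^{O(n^{7/4}\log n)}$ such instances. For a fixed $V$, the event that these preimages exist for all large $n$ therefore has probability zero. Only countably many views arise from first-order representations, so almost surely $\mathcal D'\notin\mathrm{FO(TI)}$. ∎

## 6 Arbitrary Conditions

We now determine the TI-PDBs for which Theorem 2.1 holds with no restriction on the condition. The same threshold governs arbitrary rules for deleting facts, such as deterministic repair policies.

**Theorem 6.1.** *Let $\mathcal I$ be a TI-PDB with infinitely many facts $f_1,f_2,\dots$ and marginals $p_1\ge p_2\ge\dots>0$. The following are equivalent.*

1. *There is $\varepsilon>0$ with $p_i\le i^{-\varepsilon\log i}$ for all large $i$.*
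2. *$\mathcal I$ satisfies $(*)$.*
3. *$\mathcal I$ conditioned on $\mathcal E$ is in* FO(TI) *for every event $\mathcal E$ of positive probability.*
4. *$\sigma(\mathcal I)\in\mathrm{FO(TI)}$ for every map $\sigma$ with $\sigma(I)\subseteq I$ for all $I$.*

*Proof.* Assume 1, and use the code $\ell(f_i)=2\log(i+1)$. For $I\ne\emptyset$, (1) and the Cauchy–Schwarz inequality give
$$\ell(I)\log|I|\le\frac{\ell(I)^2}{|I|}\le\sum_{f\in I}\ell(f)^2.$$
With $\eta=\varepsilon/8$, independence yields
$$\mathrm E\big(|I|^{\eta\ell(I)}\big)\le\prod_i\Big(1+p_i\,2^{4\eta\log^2(i+1)}\Big)<\infty.$$
Deleting facts cannot increase this expectation. Corollary 4.6 and Theorem 4.1 thus give 2 and 4. Theorem 4.1 also gives $2\Rightarrow3$.

Now suppose that 1 fails, so that $\liminf_i\log(1/p_i)/\log^2i=0$. We show that 3 and 4 fail. Let $G_1=\{f_1,\dots,f_s\}$ be the set of certain facts, and put $F_n=\{f_{s+1},\dots,f_{s+n^2}\}$. Take $n=\lfloor\sqrt{i-s}\rfloor$ along a sequence of indices $i$ that attains the lower limit. This gives an infinite set $J$ along which all facts of $F_n$ have marginals at least $2^{-o(\log^2n)}$.

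Fix $\mathbb W$ as in Theorem 5.1 for these pools and the parameters (6). Let $\mathcal E=\{G_1\cup D:D\in\mathbb W\}$. Since $\prod_{i>s}(1-p_i)>0$, we have, uniformly for $D\in\mathcal W_n$,
$$\Pr(I=G_1\cup D)\ge2^{-o(n\log^2n)}.$$
Condition $\mathcal I$ on $\mathcal E$ and delete $G_1$ by a first-order view. The resulting PDB has the worlds $\mathbb W$. By (6), it violates statement 3 of Theorem 5.1 at $i=M_n$. Hence the conditioned PDB is not in FO(TI).

For 4, let $\sigma(I)=I\setminus G_1$ if $I\in\mathcal E$, and $\sigma(I)=\emptyset$ otherwise. Then $\sigma(\mathcal I)$ has the worlds $\mathbb W$ and violates the same statement. ∎

**Remark 6.2.** For a proper TI-PDB, $(\dagger)$ forces $p_i=O(2^{-i/c})$. As in the calculation in [2, Section 5.1], each of the $2^{i-1}$ worlds with last fact $f_i$ contributes at least $(Zp_i)^c$ to the series, where $Z=\prod_j(1-p_j)$.

That calculation was used in [2] to show that $(\dagger)$ misses the TI-PDB with $p_i=1/(i^2+1)$. By Theorem 6.1, every sufficient criterion that is preserved under arbitrary conditioning must miss this PDB.

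The obstruction persists for conditions that cannot distinguish isomorphic instances.

**Corollary 6.3.** *There are a TI-PDB $\mathcal I$ and an isomorphism-invariant event $\mathcal E$ of positive probability such that $\mathcal I$ conditioned on $\mathcal E$ is not in* FO(TI).

*Proof.* Identify $\mathbb U$ with $\mathbb N_+$. Give the facts $\mathrm{First}(1)$, $\mathrm{Next}(i,i+1)$ and $R(i,j)$ the marginals $1/2$, $(i+1)^{-2}$ and $(i+1)^{-2}(j+1)^{-2}$, respectively. Fix $\mathbb W$ as in Theorem 5.1 for the pools $F_n=\{R(i,j):i,j\le n\}$, $n\ge2$, and the parameters (6). Let $\mathcal E$ be the closure under isomorphism of the instances
$$D\cup\{\mathrm{First}(1),\mathrm{Next}(1,2),\dots,\mathrm{Next}(n-1,n)\},\qquad n\ge2,\ D\in\mathcal W_n.$$
An isomorphism from one of these instances to a world of $\mathcal I$ fixes $1$, then $2$, and so on up to $n$. So the displayed instances are the only worlds in $\mathcal E$. Each has probability at least $2^{-O(n\log n)}$. Conditioning on $\mathcal E$ and keeping only $R$ therefore gives a PDB that violates statement 3 of Theorem 5.1. ∎

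## 7 Concluding Remarks

Condition $(*)$ is sufficient for representability and strictly extends $(\dagger)$. We have shown that it is exact in three settings:

- for domain-disjoint PDBs whose instance sizes are linear in the size of the active domain;
- for all distributions on almost every sample space of the model in Section 5.1;
- for representability of a TI-PDB under all conditions.

A characterization of FO(TI) among all PDBs remains open, and by Proposition 5.4 it must look inside the worlds. The events of Section 6 are obtained by counting, so we do not know whether conditioning on an isomorphism-invariant polynomial-time property can lead out of FO(TI). It would also be interesting to extend Theorem 6.1 to block-independent disjoint PDBs.

## References

[1] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.

[2] N. Carmeli, M. Grohe, P. Lindner and C. Standke. Tuple-independent representations of infinite probabilistic databases. *PODS 2021*; journal version in *ACM Trans. Database Syst.*, doi:10.1145/3771733. Numbering refers to the full version, arXiv:2008.09511.

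[3] P. Frankl. An extremal problem for two families of sets. *European J. Combin.* 3, 1982.

[4] M. Grohe and P. Lindner. Probabilistic databases with an infinite open-world assumption. *PODS 2019*.

[5] D. A. Huffman. A method for the construction of minimum-redundancy codes. *Proc. IRE* 40, 1952.

[6] B. Monien. How to find long paths efficiently. *Ann. Discrete Math.* 25, 1985.

[7] D. Olteanu and J. Závodný. Size bounds for factorised representations of query results. *ACM Trans. Database Syst.* 40, 2015.

[8] M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.* 35, 2006.

[9] C. E. Shannon. The synthesis of two-terminal switching circuits. *Bell Syst. Tech. J.* 28, 1949.

[10] D. Suciu, D. Olteanu, C. Ré and C. Koch. *Probabilistic Databases*. Morgan & Claypool, 2011.
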